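\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Risk}{\mathcal{R}}

\title{Bayes-Optimal Fair Classifiers in Federated Learning:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated classifier may have to be fair both on the whole population and at every client. The main structural theorem of FedFACT (Zhang et al., 2025) says that the best accuracy under these constraints is attained by a deterministic rule, which maximizes class scores corrected by optimal dual parameters. A proof must overcome two obstacles: (i) \textit{deducing fairness from dual optimality}; (ii) \textit{resolving ties between corrected scores}. We handle the first with one chain of inequalities along a line segment. We handle the second by adding a vanishing multiple of $j\|\eta\|_2^2$ to the score of class $j$, where $\eta$ is the vector of class probabilities. The only analytic tools are finite-dimensional compactness and bounded convergence. No subdifferential calculus, duality theorem, weak compactness or purification theorem is used. The argument also closes a gap in the original proof. Under the original hypotheses, ties can have positive probability at every dual optimum, and they cannot then be broken arbitrarily. We show that they can always be broken deterministically, along spheres and hyperplanes.
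\end{abstract}

\section{Introduction}

In federated learning, clients with different data distributions train a model together. Group fairness then has two meanings: \textit{global fairness}, measured on the pooled population, and \textit{local fairness}, measured at each client. In general neither implies the other~\cite{hamman}.

Zhang et al.~\cite{fedfact} impose both in multi-class classification. Their Theorem~5 identifies the Bayes-optimal fair classifier when the class probabilities have a density. One minimizes an explicit convex function $H(\lambda,\mu)$, uses the minimizer to correct the class probabilities, and predicts a class of largest corrected score. The theorem adds that the minimizers are bounded, that optimality in $\lambda$ gives global fairness, and that optimality in $\mu$ gives local fairness. This theorem is our subject. We do not revisit the convergence and generalization bounds of~\cite{fedfact}.

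Existing arguments need substantial tools at two points.
(i)~\textit{Deducing fairness from dual optimality.} This is done either by computing the subdifferential of an expected maximum~\cite{denis,fedfact}, or by invoking duality for an infinite-dimensional linear program~\cite{xian,chzhen}.
(ii)~\textit{Resolving ties.} Duality supplies only a randomized optimum, and the classical way to make it deterministic is a purification theorem~\cite{dww}. The proof in~\cite[Appendix~B.6]{fedfact} instead discards the dual parameters that cause ties, because the remaining ones are dense. This preserves the infimum of $H$, but it may discard every minimizer.

The second point affects how the theorem must be read. Its formula asks for a label in an argmax set. If this means \emph{any} label, the statement is false, and breaking ties uniformly at random does not repair it. We prove that \emph{some} deterministic choice is always optimal. We also prove that \emph{every} choice is optimal when ties have probability zero, which is the case the original argument covers. Our contributions are as follows.
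\begin{itemize}
\item We give a self-contained proof of about one page. Optimality, global fairness and local fairness all follow from a single saddle-point inequality.
\item The proof gives slightly more than the theorem. It drops the hypothesis on the columns of the constraint matrices, and it describes the optimal deterministic rule by finitely many parameters even when there are ties.
\item We solve an equal-opportunity instance exactly. It shows that tie-breaking matters and that hyperplanes alone are not enough.
\end{itemize}

\section{Related Work}

\textbf{Bayes-Optimal Fair Classification.}
Results of this type descend from the generalized Neyman--Pearson lemma~\cite{dantzig}. Denis et al.~\cite{denis} treat multi-class demographic parity. Yang et al.~\cite{yang} describe an optimum as a group-wise mixture of two weighted classifiers. Xian and Zhao~\cite{xian} use complementary slackness, assuming that no dual parameter produces ties. The shortest argument we know is that of Chzhen et al.~\cite[Lemma~2.1]{chzhen}. It cites the Banach--Alaoglu theorem and a Lagrange duality theorem, and it yields a randomized optimum. A later paper of Zhang et al.~\cite[Theorem~4.2]{optfair} also states that some randomized optimum is supported on the argmax. These last two results need no density, and they do not give a deterministic rule.

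\textbf{Ties and Randomization.}
If the class probabilities have a density, a gain matrix with distinct columns almost surely produces no ties~\cite{ramaswamy}. Under equalized odds, however, the optimum can lie strictly below the ROC curve of one group~\cite{hardt}. Our example is an instance of this known effect. Xian and Zhao~\cite{xian} point out that ties can then occur, and remove them by adding independent noise to the scores, at a small cost in risk. This is the closest precedent for our perturbation. The standard way to remove randomization at no cost is the Dvoretzky--Wald--Wolfowitz theorem~\cite{dww}, which rests on Lyapunov's convexity theorem. Recent duality results in constrained learning likewise use Lyapunov's theorem and separation~\cite{rahimi}.

\textbf{Minimax Arguments.}
The segment argument of Proposition~\ref{prop:segment} comes from a classical proof of the minimax theorem. So does the plan of perturbing to a unique best response and passing to a limit; see~\cite[Chapter~VI]{ekeland}. That proof makes the payoff strictly concave in the strategy and takes a weak limit. Using one additional power to select a zero--one solution is familiar from the Markov moment problem~\cite{krein}. What we add is a perturbation that is linear in the classifier and quadratic in the class probabilities. It keeps the best responses deterministic and makes a subsequence of them converge almost surely.

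\section{Preliminary}

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$. The simplex $\Delta_m\subset\R^m$ has vertices $e_1,\dots,e_m$, and $\mathbf 1$ is the all-ones vector. All functions are measurable.

\textbf{Federated classification.} An observation has features $X$, a group $A$ in a finite set $\mathcal A$, a client $K\in[N]$ and a label $Y\in[m]$, where $m\ge2$. Each $p_{a,k}=\PP(A=a,K=k)$ is positive. The random vector $\eta\in\Delta_m$ has entries $\eta_j=\PP(Y=j\mid X,A,K)$. A classifier $h$ draws its prediction $\widehat Y$ from a distribution $h_K(X,A)\in\Delta_m$, and we also write $h$ for this random vector. It is \emph{deterministic} if its values are vertices. Its risk and its confusion matrices are
\[
\Risk(h)=1-\E[\eta^\top h],\qquad \mathbf C^{a,k}(h)=\E[\eta h^\top\mid A=a,K=k].
\]

\textbf{Fairness constraints.} The constraints are indexed by a finite set $\U$, the disjoint union of a global part $\U_g$ and local parts $\U_1,\dots,\U_N$. Constraint $u$ is given by $m\times m$ matrices $\mathbf D_u^{a,k}$ and a tolerance $\xi_u>0$. In~\cite{fedfact}, $\xi_u=\xi^g$ on $\U_g$ and $\xi_u=\xi^k$ on $\U_k$, and the matrices of a local constraint vanish at the other clients. A classifier is \emph{Bayes-optimal} if it solves
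\begin{equation}\label{eq:primal}
\min_h\ \Risk(h)\quad\text{s.t.}\quad |\D_u(h)|\le\xi_u\ \ (u\in\U),
\qquad \D_u(h):=\sum_{a,k}\langle\mathbf D_u^{a,k},\mathbf C^{a,k}(h)\rangle .
\end{equation}
The minimum is over all randomized classifiers, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

\textbf{Dual parameters.} Each constraint has two multipliers $\theta_u^{(1)},\theta_u^{(2)}\ge0$. We collect them in $\theta=(\lambda,\mu)$, where $\lambda$ belongs to $\U_g$ and $\mu_k$ to $\U_k$. Put $\xi\cdot\theta=\sum_u\xi_u(\theta_u^{(1)}+\theta_u^{(2)})$. The corrected scores $f^\theta\in\R^m$ are defined by\footnote{The matrix printed in~\cite{fedfact} has the opposite sign on the $\mu$ terms. This only exchanges the names $\mu^{(1)}$ and $\mu^{(2)}$.}
\[
\mathbf M^\theta(a,k)=\mathbf I-\frac1{p_{a,k}}\sum_{u}\big(\theta_u^{(1)}-\theta_u^{(2)}\big)\mathbf D_u^{a,k},
\qquad f^\theta=\mathbf M^\theta(A,K)^\top\eta .
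\]
They are affine in $\theta$, with bounded coefficients. The Lagrangian for accuracy and the dual function are
\begin{align}
G(h,\theta)&=1-\Risk(h)+\sum_u\Big[\theta_u^{(1)}\big(\xi_u-\D_u(h)\big)+\theta_u^{(2)}\big(\xi_u+\D_u(h)\big)\Big],\label{eq:G}\\
H(\theta)&=\E\big[\max_j f_j^\theta\big]+\xi\cdot\theta .\notag
\end{align}

\begin{definition}
A \emph{$\theta$-rule} is a classifier that is almost surely supported on $\arg\max_j f^\theta_j$. The parameter $\theta$ is \emph{tie-free} if this set almost surely has one element.
\end{definition}

Substituting the confusion matrices into~\eqref{eq:G} gives $G(h,\theta)=\E[h^\top f^\theta]+\xi\cdot\theta$. An average is at most a maximum, so
\begin{equation}\label{eq:best}
G(h,\theta)\le H(\theta),\quad\text{with equality if and only if $h$ is a $\theta$-rule.}
\end{equation}

\section{Methodology}\label{sec:method}

\subsection{Saddle Points via a Line Segment}

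We look for one classifier $h$ such that $G(h,\theta)\ge\min H$ for all $\theta$. Without ties, the argmax rule at a minimizer has this property. For later use we allow a bounded bonus $r=r(X,A,K)\in\R^m$ to be added to the scores:
\[
G_r(h,\theta)=G(h,\theta)+\E[h^\top r],\qquad
H_r(\theta)=\E\big[\max_j\,(f^\theta_j+r_j)\big]+\xi\cdot\theta .
\]
As in~\eqref{eq:best}, $G_r(h,\theta)\le H_r(\theta)$, with equality when $h$ selects a largest entry of $f^\theta+r$.

\begin{proposition}\label{prop:segment}
Let $\theta_0$ minimize $H_r$ on a convex set $\Theta$. Suppose that $f^{\theta_0}+r$ almost surely has a unique largest entry, and let $h^0$ select it. Then $G_r(h^0,\theta)\ge H_r(\theta_0)$ for all $\theta\in\Theta$.
\end{proposition}

The proof, in Appendix~\ref{app:segment}, compares $\theta_0$ with nearby points of the segment from $\theta_0$ to $\theta$.

\subsection{Removing Ties via a Quadratic Bonus}

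We now use two hypotheses of~\cite[Theorem~5]{fedfact}.

\begin{assumption}[Density]\label{as:density}
Given $A=a$ and $K=k$, the law of $\eta$ has a density with respect to $(m-1)$-dimensional Lebesgue measure on $\Delta_m$, for every $a$ and $k$.
\end{assumption}

\begin{assumption}[Feasibility]\label{as:feasible}
Problem~\eqref{eq:primal} is feasible for all positive tolerances.
\end{assumption}

Take the bonus $r_j=j\|\eta\|_2^2/n$. For fixed $(a,k)$, the difference of two scores then has the form
\begin{equation}\label{eq:q}
q(\eta)=b^\top\eta+c\|\eta\|_2^2,\qquad (b,c)\in\R^{m+1}\setminus\{0\}.
\end{equation}
The dual parameters affect only $b$. They cannot cancel the quadratic term, so ties have probability zero. Moreover, the sign of $q$ depends only on the direction of $(b,c)$, and directions form a compact set. This lets us send $n\to\infty$ while keeping the classifier deterministic.

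\begin{proposition}\label{prop:saddle}
Under Assumptions~\ref{as:density} and~\ref{as:feasible}, let $\Theta$ be a nonempty closed convex set of nonnegative dual parameters. Then $H$ attains its minimum on $\Theta$, and some deterministic classifier $h^*$ satisfies
\begin{equation}\label{eq:saddle}
G(h^*,\theta)\ge\min_\Theta H\qquad\text{for all }\theta\in\Theta .
\end{equation}
It can be chosen \emph{spherical}: there are functions $q^{a,k}_{ji}$ of the form~\eqref{eq:q} such that, almost surely, $h^*=e_j$ exactly when $q^{A,K}_{ji}(\eta)>0$ for all $i\ne j$.
\end{proposition}

The proof is in Appendix~\ref{app:saddle}.

\subsection{The Optimal Classifier under Global and Local Fairness}

The next theorem is~\cite[Theorem~5]{fedfact} with the treatment of ties made precise. The original also assumes that the nonzero columns of each $\mathbf D_u^{a,k}$ are distinct, which we do not need.

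\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:density} and~\ref{as:feasible}, the following hold.
\begin{enumerate}
\item[(a)] \textbf{Boundedness.} $H$ attains its minimum over $\theta\ge0$, and every minimizer $\theta^*$ satisfies $\xi\cdot\theta^*\le1$.
\item[(b)] \textbf{Optimality.} For every minimizer $\theta^*$, some deterministic spherical $\theta^*$-rule is Bayes-optimal. Conversely, every Bayes-optimal classifier is a $\theta^*$-rule.
\item[(c)] \textbf{Fairness by blocks.} Let $\V\subseteq\U$. Suppose that $\bar\theta\ge0$ minimizes $H$ over the nonnegative multipliers of $\V$, with the others held fixed. Then some deterministic $\bar\theta$-rule satisfies all constraints in $\V$. In particular, optimality in $\lambda$ gives global fairness, and optimality in $\mu$ gives local fairness.
\item[(d)] \textbf{Arbitrary tie-breaking.} If $\theta^*$ is tie-free, every $\theta^*$-rule is Bayes-optimal. If $\bar\theta$ is tie-free, every $\bar\theta$-rule satisfies the constraints in $\V$. A parameter $\theta$ is tie-free whenever each $\mathbf M^\theta(a,k)$ has distinct columns.
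\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, reads~\eqref{eq:saddle} in three ways. At a minimizer, it says that $h^*$ is an argmax rule. As a multiplier tends to infinity, it says that $h^*$ is fair. At $\theta=0$, it says that $h^*$ is optimal.

For two common criteria, ties never need attention.

\begin{corollary}\label{cor:dp}
Under Assumption~\ref{as:density}, suppose that all constraints express demographic parity, or that all express equal opportunity for one fixed label. Then every $\theta^*$-rule is Bayes-optimal, for every minimizer $\theta^*$.
\end{corollary}

The proof is in Appendix~\ref{app:dp}.

\subsection{Discussion}

\textbf{The tie-free case.} Here no perturbation is needed, since Proposition~\ref{prop:segment} with $r=0$ already gives~\eqref{eq:saddle}. Its one displayed chain replaces several steps of the proof in~\cite{fedfact}: the exchange of subdifferential and expectation, the subdifferential of a maximum, Carath\'eodory's theorem, and the normal-cone condition with its four cases.

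\textbf{The general case.} One could also reach a deterministic optimum by combining~\cite[Lemma~2.1]{chzhen} with~\cite{dww}. That route uses Banach--Alaoglu, Lagrange duality and Lyapunov's theorem, and it does not describe how ties are broken. We replace all three by the segment argument and a convergent subsequence of unit vectors in $\R^{m+1}$. The use of a subsequence makes this an existence proof, and we claim no algorithm for finding the spheres.

\section{A Worked Example}\label{sec:example}

One instance answers two questions. \textbf{Q1}: Can ties always be broken arbitrarily? \textbf{Q2}: Can hyperplanes replace the spheres?

\textbf{Setting.} Let $m=2$, let $A$ be uniform on $\{0,1\}$, and let $K$ be independent of $(X,A,Y)$. The feature $X$ is uniform on $[1/4,3/4]$ in group $0$ and uniform on $[0,1]$ in group $1$. Set $\eta=(X,1-X)$. We impose the equal-opportunity constraints of~\cite{fedfact},
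\[
\big|\PP(\widehat Y=y\mid A=a,Y=y)-\PP(\widehat Y=y\mid Y=y)\big|\le\tfrac1{32}
\qquad(a\in\{0,1\},\ y\in\{1,2\}),
\]
both globally and at each client. The vector $\eta$ has a density, constant classifiers have zero disparity, and each constraint matrix has at most one nonzero entry. Thus all hypotheses of~\cite[Theorem~5]{fedfact} hold.

\begin{proposition}\label{prop:example}
In this instance, at every minimizer $\theta^*$, the two corrected scores are almost surely equal on group $1$. All four classifiers in Table~\ref{tab} are $\theta^*$-rules. The first three are infeasible and the fourth is Bayes-optimal. No classifier that uses a single threshold on $X$ in group $1$ is Bayes-optimal.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Four ways to break ties. Each predicts $1$ on group $0$ exactly when $X>1/2$. The recalls are those of group $1$, and the tolerance is $1/32$.}
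\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Rule on group $1$ & Recall of label $1$ & Recall of label $2$ & Largest disparity\\
\midrule
Always predict $1$ & $1$ & $0$ & $5/16$\\
Toss a fair coin & $1/2$ & $1/2$ & $1/16$\\
Predict $1$ iff $X>1/2$ & $3/4$ & $3/4$ & $1/16$\\
Predict $1$ iff $7/16<X<15/16$ & $11/16$ & $11/16$ & $1/32$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Results.} Both answers are negative. The interval in the last row is a ball in $\Delta_2$, in line with Theorem~\ref{thm:main}(b). The computations are in Appendix~\ref{app:example}.

\section{Conclusion}

The characterization of the federated Bayes-optimal fair classifier follows from a segment inequality and a quadratic bonus. A deterministic argmax rule is always optimal. Without ties it is almost surely unique, and with ties it can be chosen to have spheres and hyperplanes as its boundaries.

\appendix

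\section{Proofs for Section~\ref{sec:method}}

\subsection{Proof of Proposition~\ref{prop:segment}}\label{app:segment}

Fix $\theta\in\Theta$. For $0<t\le1$, put $\theta_t=(1-t)\theta_0+t\theta$, and let $h^t$ select the first largest entry of $f^{\theta_t}+r$. Since $G_r$ is affine in the dual parameter,
\[
H_r(\theta_0)\le H_r(\theta_t)=(1-t)\,G_r(h^t,\theta_0)+t\,G_r(h^t,\theta)\le(1-t)\,H_r(\theta_0)+t\,G_r(h^t,\theta).
\]
Hence $G_r(h^t,\theta)\ge H_r(\theta_0)$. A strictly largest entry stays largest under small changes, so $h^t\to h^0$ almost surely as $t\to0$. Bounded convergence gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

Each assumption enters through one observation.

\begin{lemma}\label{lem:null}
Under Assumption~\ref{as:density}, each $q$ of the form~\eqref{eq:q} satisfies $q(\eta)\ne0$ almost surely.
\end{lemma}

\begin{proof}
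Consider the zeros of $q$ in the affine hull of $\Delta_m$. If $c\ne0$, they form a sphere, a point or the empty set. If $c=0$, they lie in a proper affine subspace, since $q(e_j)=b_j\neq0$ for some $j$. All these sets are Lebesgue null.
\end{proof}

\begin{lemma}\label{lem:coercive}
Under Assumption~\ref{as:feasible}, $H(\theta)\ge\xi\cdot\theta$ for all $\theta\ge0$. For every bounded $r\ge0$, the function $H_r$ attains its minimum on every nonempty closed set of nonnegative parameters.
\end{lemma}

\begin{proof}
If $h$ is feasible for the tolerances $\delta\xi_u$, then~\eqref{eq:best} and~\eqref{eq:G} give $H(\theta)\ge G(h,\theta)\ge(1-\delta)\,\xi\cdot\theta$. Let $\delta\downarrow0$. The function $H_r$ is Lipschitz, and its sublevel sets in $\{\theta\ge0\}$ are bounded because $H_r\ge H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:saddle}]
By Lemma~\ref{lem:coercive}, $H$ attains its minimum on $\Theta$. For $n\ge1$, take $r_j=j\|\eta\|_2^2/n$, so that $0\le r_j\le m/n$. Let $\theta_n$ minimize $H_r$ on $\Theta$, and let $h^n$ select the first largest entry of $f^{\theta_n}+r$.

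On the event $\{A=a,K=k\}$, entry $j$ minus entry $i$ has the form~\eqref{eq:q}, with
\[
b=\mathbf M^{\theta_n}(a,k)(e_j-e_i),\qquad c=(j-i)/n\ne0\qquad(i\neq j).
\]
By Lemma~\ref{lem:null}, there are almost surely no ties. Proposition~\ref{prop:segment} therefore gives, for all $\theta\in\Theta$,
\begin{equation}\label{eq:approx}
G(h^n,\theta)+m/n\ \ge\ G_r(h^n,\theta)\ \ge\ H_r(\theta_n)\ \ge\ \min_\Theta H .
\end{equation}

Scale each vector $(b,c)$ to unit length, which changes no comparison between entries. There are finitely many tuples $(a,k,j,i)$, so along a subsequence all these unit vectors converge. Their limits are unit vectors, and so define functions $q^{a,k}_{ji}$ of the form~\eqref{eq:q}. By Lemma~\ref{lem:null}, almost surely none of these vanishes at $\eta$. On that event, along the subsequence, entry $j$ minus entry $i$ eventually has the sign of $q^{A,K}_{ji}(\eta)$. Hence $h^n$ is eventually equal to the vertex $e_j$ for which $q^{A,K}_{ji}(\eta)>0$ for all $i\ne j$.

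Call this limit $h^*$, and set $h^*=e_1$ on the remaining null set. Bounded convergence in~\eqref{eq:approx} gives~\eqref{eq:saddle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{(a)} By Lemma~\ref{lem:coercive}, minimizers exist and satisfy $\xi\cdot\theta^*\le H(\theta^*)\le H(0)\le1$.

\medskip\noindent
\textbf{(c)} Let $\Theta$ consist of all $\theta\ge0$ that agree with $\bar\theta$ outside $\V$. Proposition~\ref{prop:saddle} gives a deterministic spherical $h^*$ with $G(h^*,\theta)\ge H(\bar\theta)$ on $\Theta$. Taking $\theta=\bar\theta$ and using~\eqref{eq:best} shows that $h^*$ is a $\bar\theta$-rule. For $u\in\V$, the affine function $G(h^*,\cdot)$ stays bounded below as $\theta_u^{(1)}$ or $\theta_u^{(2)}$ tends to infinity. Its slopes $\xi_u\mp\D_u(h^*)$ are therefore nonnegative, that is, $|\D_u(h^*)|\le\xi_u$.

\medskip\noindent
\textbf{(b)} Apply the preceding paragraph with $\V=\U$ and $\bar\theta=\theta^*$. Then $h^*$ is a feasible $\theta^*$-rule, and now $0\in\Theta$. For every feasible $h$,
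\[
1-\Risk(h^*)=G(h^*,0)\ \ge\ H(\theta^*)\ \ge\ G(h,\theta^*)\ \ge\ 1-\Risk(h).
\]
Thus $h^*$ is Bayes-optimal. If $h$ is also Bayes-optimal, equality holds throughout, and $h$ is a $\theta^*$-rule by~\eqref{eq:best}.

\medskip\noindent
\textbf{(d)} If $\theta$ is tie-free, all $\theta$-rules agree almost surely, so they have the same risk and disparities. The first two claims now follow from (b) and (c). The last is Lemma~\ref{lem:null} with $b=\mathbf M^\theta(a,k)(e_j-e_i)$ and $c=0$. \qed

\subsection{Proof of Corollary~\ref{cor:dp}}\label{app:dp}

Constant classifiers have zero disparity, so Assumption~\ref{as:feasible} holds. Demographic parity compares prediction rates, which are column sums of confusion matrices. Each $\mathbf D_u^{a,k}$ then has constant columns, so $\mathbf M^\theta(a,k)=\mathbf I-\mathbf 1v^\top$ for some $v$. This matrix has distinct columns because $e_i-e_j$ is not a multiple of $\mathbf 1$ when $i\ne j$. Equal opportunity for label $y$ involves only the $(y,y)$ entries. Then $\mathbf M^\theta(a,k)$ differs from $\mathbf I$ in at most that entry, and its columns are again distinct. Apply Theorem~\ref{thm:main}(d). \qed

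\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\textbf{The optimal classifiers.} Write $T^k_{a,y}=\PP(\widehat Y=y\mid A=a,Y=y,K=k)$. At each client the four pairs $(a,y)$ are equally likely. The local constraints are therefore $\frac12|T^k_{1,y}-T^k_{0,y}|\le\frac1{32}$, and the global ones follow from them by averaging over $k$. The accuracy of a feasible classifier at client $k$ is
\[
\tfrac14\sum_{y}\big(T^k_{0,y}+T^k_{1,y}\big)\ \le\ \tfrac12\big(T^k_{0,1}+T^k_{0,2}\big)+\tfrac1{32}\ \le\ \tfrac58+\tfrac1{32}=\tfrac{21}{32}.
\]
Here $5/8=\E[\max(X,1-X)\mid A=0]$ is the best accuracy on group $0$. Up to null sets, it is attained only by predicting $1$ exactly when $X>1/2$, and that rule has $T^k_{0,1}=T^k_{0,2}=5/8$. Thus a classifier is feasible with accuracy $21/32$ exactly when, at every client, it uses this rule on group $0$ and satisfies
\begin{equation}\label{eq:target}
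T^k_{1,1}=T^k_{1,2}=11/16 .
\end{equation}

In group $1$, the densities of $X$ given $Y=1$ and $Y=2$ are $2x$ and $2(1-x)$. Predicting $1$ exactly on $(s,t)\subseteq[0,1]$ gives the recalls
\[
t^2-s^2\qquad\text{and}\qquad 1-(1-s)^2+(1-t)^2 .
\]
This yields the three deterministic rows of Table~\ref{tab}, and the row for the coin is immediate. The last row satisfies~\eqref{eq:target}, so it is Bayes-optimal.

\textbf{Ties at every minimizer.} On group $1$, predict the more probable label with probability $7/8$ and the other with probability $1/8$. Both recalls equal $\frac78\cdot\frac34+\frac18\cdot\frac14=\frac{11}{16}$. Together with the threshold rule on group $0$, this classifier is Bayes-optimal. By Theorem~\ref{thm:main}(b), it is a $\theta^*$-rule for every minimizer $\theta^*$. It gives both labels positive probability throughout group $1$, so the two scores are almost surely equal there. Any change to it on group $1$ is therefore again a $\theta^*$-rule.

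As a direct check, put $\lambda_u^{(1)}=1/2$ on the two global constraints with $a=1$, and set all other multipliers to zero. Then $\mathbf M^\theta(0,k)=2\mathbf I$ and $\mathbf M^\theta(1,k)=0$. Hence $H(\theta)=\frac58+\frac1{32}$, which is minimal by~\eqref{eq:best}.

\textbf{Thresholds.} Predicting $1$ exactly when $X>s$, with $s\in[0,1]$, gives the recalls $1-s^2$ and $1-(1-s)^2$ in group $1$. They agree only at $s=1/2$, where both are $3/4$. The reversed rule gives $s^2$ and $(1-s)^2$, which agree only when both are $1/4$. Neither rule satisfies~\eqref{eq:target}. \qed

\end{document}
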